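# Retrofit or Robust: All Stability-Preserving Linear Controllers under Frequency-Wise Priors on the Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retrofit controller keeps a stable network stable whatever the rest of the network may be. The price is that it must leave the port dynamics of its subsystem unchanged. This study determines how far that constraint can be relaxed when the environment is known to be stable and to satisfy open convex constraints at each frequency, such as strict passivity or a bound on the modeling error. For linear systems, a controller preserves stability if and only if every irreducible factor of the new characteristic polynomial divides the old one or is robustly stable. For unstructured environments this gives a dichotomy: the controller is a retrofit controller, or it stabilizes every environment in the class. For stable subsystems on a strongly connected network with uncertain links and self-loops, the same alternative binds all subsystems at once, provided no controlled port transfer matrix is zero. For a stable subsystem with a locally stabilizing controller, passive environments with four states already force the dichotomy, and four is the least such number. A bound involving stability margins and a nonlinear counterpart, for gain-bounded environments and port operators that forget their past, are also proved.

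**Index Terms.** Distributed design, network systems, passivity, retrofit control, robust stability.

## I. Introduction

This paper concerns the addition of a local controller to a network that is already operating. In *distributed design* [1], the designer has a model of her own subsystem but not of the remainder, called the environment. Two principles allow her to guarantee stability nevertheless.

The first is *retrofit control* [2]–[5], which uses only the fact that the network is stable at present. A controller preserves stability for every environment consistent with this fact exactly when it is locally stabilizing and leaves the transfer matrix between the interaction signals unchanged [3]. Sasahara, Ishizaki, and Imura [5] determined the structure of an important subclass of these controllers under output feedback. The invariance is a severe requirement. It prevents the controller from moving the modes created by the interconnection, and for a subsystem with few sensors and actuators it may admit only the zero controller.

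The second is *robust control*, which uses only a prior class of environments and stabilizes all of its members. Converse theorems state what this requires. A system that tolerates every passive environment must be passive [6], [7]. Analogous results cover gain bounds [8] and integral quadratic constraints [9], and recent work treats regions for scaled relative graphs [10]. These requirements can also be out of reach, as happens for many inverter models [11].

A real designer has both pieces of information. She knows, for instance, that the grid is passive and also that it is stable with her present device. It is natural to expect that the combination admits intermediate designs, such as a controller that removes part of a shortage of passivity. The existing results do not decide this. The necessity proof in [3] needs environments that obey no prior, and the converse theorems use environments that may have been destabilizing from the start. In [4], a model of the environment is used to tune performance, but the set of controllers stays the same.

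The objective of this paper is to characterize all controllers that are justified by the two pieces of information together. For open convex frequency-wise priors, the answer is a factorization of the characteristic polynomial (Theorem 1). For unstructured environments, and for a broad class of connected networks, it follows that there are no intermediate designs (Theorem 2). In these cases retrofit control is the only way to exploit the knowledge that the network is stable, however accurate the prior may be. Theorems 3–5 examine environments of low order, stability margins, and nonlinear systems.

Several tools are classical. Reading stability as the avoidance of a zero set is familiar from simultaneous stabilization [12]. Concentrating an analytic function near one boundary point is the idea of peak interpolation [13]. Irreducibility of determinants of strongly connected matrices goes back to Frobenius, see [14], [15]. Widely spaced pulses were used for nonlinear converse small-gain theorems in [16]. The difficulty specific to our problem is that a single environment must obey the prior, stabilize the old subsystem, and destabilize the new one.

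The paper is organized as follows. Sec. II reviews retrofit control and states the problem. Sec. III proves the factorization theorem and the dichotomy. Sec. IV treats order and margins for passive environments, and Sec. V treats nonlinear systems. Sec. VI gives an example, and Sec. VII concludes.

*Notation:* The open right half-plane is $\mathbb C_+$, and $\overline{\mathbb C}_+$ is its closure including $\infty$. The field of real rational functions is $\mathcal R$, and $\mathcal{RH}_\infty$ denotes the proper stable ones, as well as matrices of them. A *unit* is an invertible scalar in $\mathcal{RH}_\infty$, that is, one without zeros in $\overline{\mathbb C}_+$. The ring $\mathcal{RH}_\infty$ is a principal ideal domain [17], so the polynomial ring $\mathcal{RH}_\infty[\theta]$ in $\theta=(\theta_1,\dots,\theta_d)$ has unique factorization. A square $H\in\mathcal{RH}_\infty$ is *passive* if $H(j\omega)+H(j\omega)^*\succeq0$ for all $\omega$. We put
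$$\mathbb B:=\{z:|z-\tfrac12|\le\tfrac12\}=\{1/(1+\zeta):\zeta\in\overline{\mathbb C}_+\}.$$

## II. Brief Review of Retrofit Control

### A. Retrofit Controllers

As in [5], the subsystem of interest is
$$G:\quad \dot x=Ax+Lv+Bu,\qquad w=\Gamma x,\qquad y=Cx,$$
with transfer matrices $G_{wv},G_{wu},G_{yv},G_{yu}$. The environment $v=\overline Gw$ and the controller $u=Ky$ are proper, real rational, and minimally realized. An interconnection is stable if its state matrix is Hurwitz. The environment is *admissible* if its interconnection with $G$, without $K$, is stable.

**Assumption 1.** The matrix $A$ is Hurwitz.

**Definition 1.** $K$ is a *retrofit controller* if the interconnection of $G$, $K$, and $\overline G$ is stable for every admissible $\overline G$.

With the Youla parameter $Q:=(I-KG_{yu})^{-1}K$, the port transfer matrix of the controlled subsystem is
$$M_{wv}:=G_{wv}+G_{wu}QG_{yv}.$$

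**Proposition 1** ([3, Theorem 1])**.** Under Assumption 1, $K$ is a retrofit controller if and only if $Q\in\mathcal{RH}_\infty$ and $M_{wv}=G_{wv}$.

### B. Prior Information on the Environment

Let $\Lambda(\theta):=\sum_{k=1}^d\theta_k\Lambda_k$ with given real matrices $\Lambda_k$. Let $\mathcal U$ be an open subset of $[0,\infty]\times\mathbb C^d$ whose section at each frequency is convex. Put
$$\mathcal D:=\{\delta\in\mathcal{RH}_\infty^d:\ (\omega,\delta(j\omega))\in\mathcal U\ \text{ for all }\omega\in[0,\infty]\}.$$

**Definition 2.** The set $\mathcal E:=\{\Lambda(\delta):\delta\in\mathcal D\}$ is called a *prior*. It is *unstructured* if the $\theta_k$ are, up to sign, the individual entries of $\Lambda(\theta)$.

Strict passivity of $-\overline G$ is an unstructured prior. So is an error bound $\|\overline G(j\omega)-\overline G_0(j\omega)\|<\rho(\omega)$, where $\overline G_0$ is a stable model and $\rho$ is positive and continuous on $[0,\infty]$. Finite intersections of such constraints are allowed. The map $\Lambda$ can express a known topology, reciprocity, or repeated components.

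Since the actual network is stable, we make the following assumption.

**Assumption 2.** There is $\delta_0\in\mathcal D$ such that $\Lambda(\delta_0)$ is admissible.

### C. Objective of This Paper

**Definition 3.** $K$ is *safe* for a set $\mathcal E$ if the interconnection of $G$, $K$, and $\overline G$ is stable for every admissible $\overline G\in\mathcal E$. It is *robust* for $\mathcal E$ if this interconnection is stable for every $\overline G\in\mathcal E$.

Retrofit controllers and robust controllers are both safe, and each kind discards one of the two pieces of information. We seek all safe controllers.

## III. Characterization of All Safe Controllers

### A. Basic Idea: Characteristic Polynomials

Regard the environment as an indeterminate and define, with $n:=\dim x$,
$$p(s,\theta):=\frac{\det(sI-A-L\Lambda(\theta)\Gamma)}{(s+1)^n}=\frac{\det(sI-A)}{(s+1)^n}\det\big(I-G_{wv}(s)\Lambda(\theta)\big).\tag{1}$$
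The same construction for the loop of $G$ and $K$, whose state matrix $A_K$ has size $n_K$, gives
$$q(s,\theta):=\frac{\det(sI-A_K)}{(s+1)^{n_K}}\det\big(I-M_{wv}(s)\Lambda(\theta)\big).\tag{2}$$
Both belong to $\mathcal{RH}_\infty[\theta]$, even if $A_K$ is not Hurwitz.

For $f\in\mathcal{RH}_\infty[\theta]$, write $f[\delta](s):=f(s,\delta(s))$. Call $f$ *robust* if $f[\delta]$ is a unit for every $\delta\in\mathcal D$. Because $\Lambda(\delta)$ is stable, it is admissible exactly when $p[\delta]$ is a unit. The controlled network is stable exactly when $q[\delta]$ is a unit. Thus $K$ is safe if and only if, for all $\delta\in\mathcal D$,
$$p[\delta]\text{ is a unit}\ \Longrightarrow\ q[\delta]\text{ is a unit}.\tag{3}$$

At a fixed frequency, the zeros of $p$ form a complex hypersurface, which does not separate the section of $\mathcal U$. One can therefore travel around it and reach a zero of $q$. We show that this journey can be made by a stable rational function within an arbitrarily narrow frequency band.

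### B. Construction of Environments

For $0<\omega<\infty$, put
$$V(\omega):=\{\theta:\ (\omega,\theta)\in\mathcal U,\ p(j\omega,\theta)\ne0\}.$$
The first lemma replaces a path with a polynomial image of $\mathbb B$.

**Lemma 1.** Let $\theta^0$ and $\theta^1$ be joined by a path in an open set $V\subset\mathbb C^d$. Then there are a polynomial map $h:\mathbb C\to\mathbb C^d$ and an interior point $z_1$ of $\mathbb B$ such that
$$h(0)=0,\qquad \theta^0+h(z_1)=\theta^1,\qquad \theta^0+h(\mathbb B)\subset V.$$

*Proof:* By the Weierstrass theorem, the path can be taken to be a polynomial $\gamma$ on $[0,1]$ with the same endpoints. The open set $\gamma^{-1}(V)\subset\mathbb C$ contains $[0,1]$. For $0<r<1$, let
$$\phi_r(z):=\frac{\log(1-rz)}{\log(1-r^2)}.$$
Then $\phi_r(0)=0$ and $\phi_r(r)=1$. On $\mathbb B$ we have $1-r\le|1-rz|\le1$ and $|\arg(1-rz)|<\pi/2$. Hence
$$0\le\operatorname{Re}\phi_r\le\frac{\log(1-r)}{\log(1-r^2)},\qquad|\operatorname{Im}\phi_r|\le\frac{\pi}{2|\log(1-r^2)|}.$$
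This rectangle shrinks to $[0,1]$ as $r\to1$. Fix $r$ with $\phi_r(\mathbb B)\subset\gamma^{-1}(V)$.

The Taylor series of $\phi_r$ at $0$ converges uniformly on $\mathbb B$. A long partial sum, divided by its value at $r$, is therefore a polynomial $\phi$ with $\phi(0)=0$, $\phi(r)=1$, and $\phi(\mathbb B)\subset\gamma^{-1}(V)$. Take $h:=\gamma\circ\phi-\theta^0$ and $z_1:=r$. ∎

The second lemma attaches such an image to the frequency response of an environment.

**Lemma 2.** Let $\mathcal U$ be open, with sections that need not be convex. Let $\delta\in\mathcal D$ be such that $p[\delta]$ is a unit, and let $0<\omega_0<\infty$. Let $h$ be a polynomial map with $h(0)=0$ and $\delta(j\omega_0)+h(\mathbb B)\subset V(\omega_0)$. Define
$$\delta_\epsilon(s):=\delta(s)+h\Big(\frac{\epsilon}{s-j\omega_0+\epsilon}\Big)+\bar h\Big(\frac{\epsilon}{s+j\omega_0+\epsilon}\Big),\tag{4}$$
where $\bar h$ has the conjugate coefficients. Then the following hold.

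(a) For all small $\epsilon>0$, we have $\delta_\epsilon\in\mathcal D$, and $p[\delta_\epsilon]$ is a unit.

(b) As $\epsilon\to0$, $\delta_\epsilon(j\omega_0+\epsilon\zeta)$ converges to $\delta(j\omega_0)+h(1/(1+\zeta))$, uniformly on bounded subsets of $\operatorname{Re}\zeta\ge0$.

(c) Let $f\in\mathcal{RH}_\infty[\theta]$. Suppose $z\mapsto f(j\omega_0,\delta(j\omega_0)+h(z))$ is not identically zero and vanishes at an interior point of $\mathbb B$. Then $f[\delta_\epsilon]$ has a zero in $\mathbb C_+$ for all small $\epsilon$.

*Proof:* The function (4) is real rational, proper, and stable. By conjugate symmetry, it suffices to consider the compact quadrant of $\overline{\mathbb C}_+$ on which $\operatorname{Im}s\ge0$. There the argument of $h$ lies in $\mathbb B$. The argument of $\bar h$ has modulus at most $\epsilon/\omega_0$, so the last term tends to zero uniformly. This proves (b).

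Suppose (a) fails along a sequence $\epsilon_i\to0$. Then there are points $s_i$ of the quadrant at which $p[\delta_{\epsilon_i}]$ vanishes or the constraint defining $\mathcal D$ is violated. Pass to a subsequence along which $s_i\to s_*$ and $\delta_{\epsilon_i}(s_i)\to\theta^*$. If $s_*\ne j\omega_0$, then $\theta^*=\delta(s_*)$. If $s_*=j\omega_0$, then $\theta^*\in\delta(j\omega_0)+h(\mathbb B)$. In both cases $p(s_*,\theta^*)\ne0$, and $(\omega_*,\theta^*)\in\mathcal U$ whenever $s_*=j\omega_*$. These conditions are open, which is a contradiction.

Claim (c) follows from (b) and Hurwitz's theorem in the variable $\zeta\in\mathbb C_+$. ∎

The third lemma provides the destination of the path.

**Lemma 3.** Let $f\in\mathcal{RH}_\infty[\theta]$ be irreducible, and let $f[\delta_0]$ be a unit. Suppose that $f$ is not robust and does not divide $p$. Then there are $\omega_0\in(0,\infty)$ and $\theta^1\in V(\omega_0)$ with $f(j\omega_0,\theta^1)=0$.

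*Proof:* Take $\delta_1\in\mathcal D$ such that $f[\delta_1]$ is not a unit. The segment from $\delta_0$ to $\delta_1$ lies in $\mathcal D$. If $f[\delta]$ had no zero on the extended imaginary axis for any $\delta$ on this segment, the argument principle would make $f[\delta_1]$ a unit. Hence $f(j\omega_*,\theta^*)=0$ for some $(\omega_*,\theta^*)\in\mathcal U$.

The polynomial $f(j\omega_*,\cdot)$ is nonzero, because $f[\delta_0]$ is a unit. It therefore does not vanish on all of $\theta^*+\mathbb R^d$. After a real linear change of the variables $\theta=(\theta',\theta_d)$, we may assume that it is not identically zero on the line through $\theta^*$ in the direction $\theta_d$. In particular, $f$ has positive degree in $\theta_d$.

By Gauss's lemma, $f$ and $p$ are coprime as polynomials in $\theta_d$ over the fraction field of $\mathcal{RH}_\infty[\theta']$. Clearing denominators in a Bézout identity gives
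$$af+bp=r,\qquad a,b\in\mathcal{RH}_\infty[\theta],\qquad 0\ne r\in\mathcal{RH}_\infty[\theta'].\tag{5}$$
There are points $(\omega_0,\theta')$ arbitrarily near $(\omega_*,\theta^{*\prime})$ with $0<\omega_0<\infty$ and $r(j\omega_0,\theta')\ne0$. By Rouché's theorem, $f(j\omega_0,\theta',\cdot)$ then has a zero $\theta_d$ arbitrarily near $\theta_d^*$. Put $\theta^1:=(\theta',\theta_d)$. Openness gives $(\omega_0,\theta^1)\in\mathcal U$, and (5) gives $p(j\omega_0,\theta^1)\ne0$. ∎

### C. Factorization Theorem

The three lemmas yield a characterization that holds for every structure $\Lambda$.

**Theorem 1.** Let $\mathcal E$ be a prior and let Assumption 2 hold. Then $K$ is safe for $\mathcal E$ if and only if
$$q=q_1q_2\quad\text{in }\mathcal{RH}_\infty[\theta],$$
where $q_1$ divides a power of $p$ and $q_2$ is robust.

*Proof:* If the factorization exists and $p[\delta]$ is a unit, then $q_1[\delta]$ and $q_2[\delta]$ are units. Thus (3) holds.

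Conversely, assume (3). Then $q[\delta_0]$ is a unit, and so is $f[\delta_0]$ for every irreducible factor $f$ of $q$. It suffices to show that each such $f$ divides $p$ or is robust.

Suppose some $f$ does neither. Take $\omega_0$ and $\theta^1$ from Lemma 3, and put $\theta^0:=\delta_0(j\omega_0)\in V(\omega_0)$. The complex line through $\theta^0$ and $\theta^1$ meets $V(\omega_0)$ in an open convex planar set with finitely many points removed. Hence the two points are joined by a path in $V(\omega_0)$.

Take $h$ from Lemma 1. The polynomial $f(j\omega_0,\theta^0+h(z))$ is nonzero at $z=0$ and vanishes at $z_1$. Lemma 2 gives $\delta_\epsilon\in\mathcal D$ such that $p[\delta_\epsilon]$ is a unit while $f[\delta_\epsilon]$ has a zero in $\mathbb C_+$. Then $q[\delta_\epsilon]$ is not a unit, contrary to (3). ∎

The proof applies to arbitrary $p,q\in\mathcal{RH}_\infty[\theta]$ with $p[\delta_0]$ a unit. For example, if the environment is known to have been stable with several past configurations of the subsystem, one takes for $p$ the product of their polynomials.

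### D. Dichotomy for Subsystems and Networks

Theorem 1 leaves room for a mixed design only when $q$ is reducible. We now rule this out for unstructured environments and for connected networks.

Let $G=\operatorname{diag}(G_i)_{i=1}^N$ and $K=\operatorname{diag}(K_i)_{i=1}^N$, so that $\overline G$ is the interaction among $N$ subsystems. Partition the matrices $\Lambda_k$ accordingly, and consider the following conditions.

- **C1:** Every $\Lambda_k$ has rank one, say $\Lambda_k=b_kc_k^{\mathsf T}$.
- **C2:** Every matrix with a single entry $1$ in a diagonal block and zeros elsewhere is, up to sign, one of the $\Lambda_k$.
- **C3:** Draw an arc $i\to j$ when the $(i,j)$ blocks of the $\Lambda_k$ span all matrices of that size. The resulting graph on $\{1,\dots,N\}$ is strongly connected.

An unstructured prior satisfies these conditions with $N=1$. They also hold for a strongly connected block sparsity pattern that includes the diagonal blocks. Another example is a connected electrical network with an uncertain admittance on each line and an uncertain shunt at each node.

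**Lemma 4.** Let C1–C3 hold, and let $H=\operatorname{diag}(H_i)_{i=1}^N$ with nonzero real rational matrices $H_i$. Then $f:=\det(I-H\Lambda(\theta))$ is irreducible in $\mathcal R[\theta]$.

*Proof:* By C2, the linear part $-\operatorname{tr}H\Lambda(\theta)$ of $f$ is nonzero. By C1, we have $f=\det(I-\Theta F)$ with $\Theta:=\operatorname{diag}(\theta_k)$ and $F_{kl}:=c_k^{\mathsf T}Hb_l$. Thus $f$ is affine in each variable.

If $f=f_1f_2$ with nonconstant factors, the factors have no variable in common. For $\theta_k$ occurring in $f_1$ and $\theta_l$ occurring in $f_2$, we get
$$0=\frac{\partial}{\partial\theta_l}\Big(\frac1f\frac{\partial f}{\partial\theta_k}\Big)=-R_{kl}R_{lk},\qquad R:=F(I-\Theta F)^{-1}.\tag{6}$$
As a power series, $R_{kl}$ is the sum of the products $F_{kk_1}\theta_{k_1}F_{k_1k_2}\cdots\theta_{k_r}F_{k_rl}$ over the walks from $k$ to $l$ in the graph of $F$. The monomial of a shortest walk comes from no other walk, since each vertex of a shortest walk occupies the position given by its distance from $k$. Hence $R_{kl}\ne0$ whenever a walk exists.

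To contradict (6), it remains to find a walk from $k$ to $l$ whenever $\theta_k$ and $\theta_l$ occur in $f$. In that case $c_k^{\mathsf T}H\ne0$ and $Hb_l\ne0$. We use two observations.

First, suppose that $c_{k'}^{\mathsf T}H$ and $Hb_{l'}$ have nonzero entries in the same block $i$, at positions $a$ and $a'$ respectively. By C2, the matrix with its single entry at $(a,a')$ is some $\pm\Lambda_{k''}$. Then $k'\to k''\to l'$ is a walk.

Second, for each arc $i\to j$ in C3, there is $k'$ with $H_i(\Lambda_{k'})_{ij}H_j\ne0$. For this index, $Hb_{k'}$ is nonzero in block $i$ and $c_{k'}^{\mathsf T}H$ is nonzero in block $j$.

Now follow a path in the graph of C3, from a block where $c_k^{\mathsf T}H$ is nonzero to a block where $Hb_l$ is nonzero. The second observation assigns an index to each arc. The first joins $k$, these indices, and $l$ in succession. ∎

Let $M_{wv,i}$ denote the port transfer matrix of $G_i$ under $K_i$. The following is the main result.

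**Theorem 2.** Let $\mathcal E$ be a prior, and let Assumptions 1 and 2 hold.

(i) Suppose $\mathcal E$ is unstructured. Then $K$ is safe for $\mathcal E$ if and only if $K$ is a retrofit controller or $K$ is robust for $\mathcal E$.

(ii) Suppose C1–C3 hold and $M_{wv,i}\ne0$ for all $i$. Then $K=\operatorname{diag}(K_i)$ is safe for $\mathcal E$ if and only if every $K_i$ is a retrofit controller for $G_i$ or $K$ is robust for $\mathcal E$.

*Proof:* Sufficiency follows from the definitions and Proposition 1. Let $K$ be safe. If $M_{wv}=0$ in (i), then $q$ equals the unit $q[\delta_0]$, and $K$ is robust. Otherwise (i) is the case $N=1$ of (ii), which we now prove.

Put $\hat p:=\det(I-G_{wv}\Lambda(\theta))$ and $\hat q:=\det(I-M_{wv}\Lambda(\theta))$, and write $q=q_1q_2$ as in Theorem 1. If $q_1$ does not depend on $\theta$, it is a unit, and $K$ is robust. Otherwise Lemma 4 shows that $q_1$ equals $\hat q$ up to a factor in $\mathcal R$. Since $\hat q$ is prime in $\mathcal R[\theta]$, it divides $\hat p$ there.

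Fix $i$. Set all variables to zero except one for each entry of the $i$th diagonal block, as provided by C2. Let $X$ be the resulting block of independent indeterminates. Then the nonconstant polynomial $\det(I-M_{wv,i}X)$ divides $\det(I-G_{wv,i}X)$. The latter is therefore nonconstant, and it is irreducible by Lemma 4. Both have constant term $1$, so they are equal. Comparing their linear terms gives $M_{wv,i}=G_{wv,i}$.

Thus $\hat q=\hat p$. Since $q[\delta_0]$ and $\hat p[\delta_0]$ are units, (2) shows that $A_K$ is Hurwitz. Hence $Q\in\mathcal{RH}_\infty$, and Proposition 1 applies to each $K_i$. ∎

Assumption 1 can be dropped from (i) by absorbing $\Lambda(\delta_0)$ into the subsystem and translating the prior. Some condition on the structure is needed in general. For instance, if all $\Lambda_k$ are symmetric, a locally stabilizing controller with $M_{wv}=G_{wv}^{\mathsf T}$ is safe. Theorem 1 covers such cases.

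### E. Consequences for Design

*1) Passivation is all or nothing.* Consider the electrical network above, with stable one-port devices and with admittances known only to have positive real part on $[0,\infty]$. Let the $K_i$ be locally stabilizing, with $M_{wv,i}\ne0$.

Here robustness is equivalent to passivity of every $M_{wv,i}$. Sufficiency is the passivity theorem. For necessity, suppose $\operatorname{Re}M_{wv,i}(j\omega_0)<0$ with $\omega_0>0$. Then $q(j\omega_0,\cdot)$ vanishes when the $i$th shunt equals $-1/M_{wv,i}(j\omega_0)$ and the other admittances are zero. A nearby zero exists when those admittances are slightly positive. Lemmas 1 and 2 with $p=1$ then exclude robustness.

Consequently, suppose an upgrade passivates some previously nonpassive devices while another device remains nonpassive. Then there is a passive network on the same graph that was stable before the upgrade and is unstable after it.

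*2) A robust controller cannot be phased in safely.* Let the prior be unstructured, and suppose $K=0$ is not robust. The proof of Theorem 1, applied to the pair $(1,p)$ in place of $(p,q)$, gives $\delta\in\mathcal D$ such that $p[\delta]$ has a zero in $\mathbb C_+$. By Rouché's theorem, this instability persists when $\|Q\|_\infty$ is small. By Theorem 2, every safe controller with sufficiently small $Q\in\mathcal{RH}_\infty$ is therefore a retrofit controller.

## IV. Passive Environments: Order and Stability Margin

The environments constructed above may have high order and a small stability margin. For the passive prior, we now examine how much the dichotomy depends on these features.

Throughout this section, Assumption 1 holds, $\dim v=\dim w$, and $K$ is locally stabilizing, that is, $Q\in\mathcal{RH}_\infty$. We write $\overline G=-Y$ and describe environments by $Y$. Let
$$\mathcal P:=\{Y\in\mathcal{RH}_\infty:\ Y(j\omega)+Y(j\omega)^*\succ0\ \text{ for all }\omega\in[0,\infty]\},$$
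and let $\mathcal P_k$ be its subset of McMillan degree at most $k$. We identify $\theta$ with the matrix $Y$. Up to units, $p=\det(I+G_{wv}Y)$ and $q=\det(I+M_{wv}Y)$.

For $\omega_0\in(0,\infty)$ and a complex unit vector $\xi$, put
$$g:=\xi^*G_{wv}(j\omega_0)\xi,\qquad m:=\xi^*M_{wv}(j\omega_0)\xi.$$
For $Y=\xi\xi^*/Z$ with a scalar $Z$, we have at $j\omega_0$
$$\det(I+G_{wv}Y)=1+g/Z,\qquad\|Y(I+G_{wv}Y)^{-1}\|=1/|Z+g|.\tag{7}$$
The same identities hold for $M_{wv}$ and $m$.

**Lemma 5.** If $M_{wv}$ is not passive and $M_{wv}\ne G_{wv}$, then there are $\omega_0$ and $\xi$ with $\operatorname{Re}m<0$ and $\operatorname{Im}m\ne\operatorname{Im}g$.

*Proof:* The pairs $(\omega_0,\xi)$ with $\operatorname{Re}m<0$ form a nonempty open set. Suppose $\operatorname{Im}(m-g)$ vanishes on it. A Hermitian form that vanishes on an open part of the unit sphere is zero. Hence $\Delta:=M_{wv}-G_{wv}$ is Hermitian on an interval of the imaginary axis, and so $\Delta(s)=\Delta(-s)^{\mathsf T}$. Since $\Delta$ is stable, it has no poles. Since it is strictly proper, it is zero, a contradiction. ∎

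### A. The Critical Order Is Four

**Theorem 3.** In the setting of this section, the following hold.

(i) $K$ is safe for $\mathcal P_4$ if and only if $K$ is a retrofit controller or $M_{wv}$ is passive. In that case it is safe for $\mathcal P$.

(ii) There are a subsystem and a controller, with scalar signals, such that $K$ is safe for $\mathcal P_3$, although $K$ is not a retrofit controller and $M_{wv}$ is not passive.

*Proof of (i):* Sufficiency follows from the passivity theorem. For necessity, suppose neither alternative holds, and take $\omega_0$ and $\xi$ from Lemma 5.

Let $\beta:=\max(-\operatorname{Re}g,-\operatorname{Re}m)$. Consider the closed disc, possibly a single point, whose diameter is the horizontal segment from $-m$ to $\beta-j\operatorname{Im}m$. It lies in $\mathbb C_+$ and does not contain $-g$. Indeed, if it is not a point, then $-g$ lies on its right vertical tangent but is not the point of tangency.

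Enlarge it slightly to a closed disc $\mathbb K\subset\mathbb C_+\setminus\{-g\}$ with $-m$ in its interior. Write the rightmost point of $\mathbb K$ as $Z_1=\alpha(1+jt)$, where $\alpha>\beta$ and $t$ is real. For some complex $\rho\ne0$,
$$\{1/Z:Z\in\mathbb K\}=1/Z_1+\rho\mathbb B,\qquad\{1/Z:\operatorname{Re}Z\ge\alpha\}\cup\{0\}=\mathbb B/\alpha.$$
Every $\sigma$ in these two compact discs satisfies $\operatorname{Re}\sigma\ge0$ and $1+g\sigma\ne0$. By (7) and continuity, we can fix a small $\eta>0$ with three properties:

- The constant environment $\eta I$ is admissible.
- We have $\eta I+\sigma\xi\xi^*\in V(\omega_0)$ for every $\sigma$ in the two discs.
- The affine function $z\mapsto q(j\omega_0,\eta I+(1/Z_1+\rho z)\xi\xi^*)$ is nonconstant and vanishes at an interior point of $\mathbb B$.

Apply Lemma 2 to $\eta I$ at $\omega_0$ with $h(z)=z\xi\xi^*/\alpha$. This gives an admissible $Y_1\in\mathcal P$. At $\omega_1:=\omega_0+\epsilon t$, part (b) shows that $Y_1(j\omega_1)\to\eta I+\xi\xi^*/Z_1$ as $\epsilon\to0$.

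For a small fixed $\epsilon$, the last two properties therefore allow us to apply Lemma 2 to $Y_1$ at $\omega_1$ with $h(z)=\rho z\xi\xi^*$, including part (c) with $f=q$. We obtain an admissible $Y_2\in\mathcal P$ for which the controlled network has a pole in $\mathbb C_+$. By (4), $Y_2$ is a constant plus four first-order terms with residues of rank one. Hence $Y_2\in\mathcal P_4$.

*Proof of (ii):* Let $M(s):=(s^2+1)/(s+1)^3$. It is not passive, since $\operatorname{Re}M(j\omega)$ has the sign of $(1-\omega^2)(1-3\omega^2)$. The set
$$\Omega:=\{s\in\mathbb C:\ \operatorname{Re}s\ge0,\ \operatorname{Re}M(s)\le0\}$$
is compact, because $1/M(s)=s+3+O(1/s)$ at infinity. It contains no real point.

Put $F(s):=s^4\sin s-c$, with $c>0$ so large that $\operatorname{Re}F<0$ on $\Omega$. Choose $F_i\in\mathcal{RH}_\infty$ of relative degree at least two that converge to $F$ uniformly on compact sets. For example, divide the $i$th Taylor polynomial of $F$ by $(1+\epsilon_is)^{i+2}$ with $\epsilon_i>0$ small enough. Take
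$$G_{wv}=M+F_i,\qquad G_{wu}=G_{yv}=\frac1{s+1},\qquad G_{yu}=0,\qquad K=-(s+1)^2F_i.$$
Then $M_{wv}=M\ne G_{wv}$ for large $i$. We claim that $K$ is safe for $\mathcal P_3$ for all large $i$.

Suppose not. Along a subsequence there are $Y_i\in\mathcal P_3$ such that $1+(M+F_i)Y_i$ is a unit, while $1+MY_i$ has a zero $s_i$ with $\operatorname{Re}s_i\ge0$. Since $\operatorname{Re}Y_i(s_i)>0$, we have $s_i\in\Omega$. Write $Y_i=N_i/D_i$ with coprime real polynomials of degree at most three, whose joint coefficient vector has norm one. Passing to a subsequence, assume $(N_i,D_i)\to(N,D)$ and $s_i\to s_*\in\Omega$.

We first show that $N=0$. Otherwise $D/N+M-c=O(|s|^3)$, and $s^4\sin s$ dominates this function on the circle $|s-k\pi|=1$ for a large integer $k$. By Rouché's theorem, $D+(M+F)N$ has an isolated zero in $\mathbb C_+$. By Hurwitz's theorem, $D_i+(M+F_i)N_i$ has a zero there for large $i$, a contradiction.

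Thus $N=0$ and $D\ne0$. From $D_i(s_i)+M(s_i)N_i(s_i)=0$ we get $D(s_*)=0$. A nonreal zero of a real polynomial of degree at most three is simple. Hence $D_i$ has exactly one zero $\lambda_i$ near $s_*$, with $\lambda_i\to s_*$ and $\operatorname{Re}\lambda_i<0$. Moreover, $(s-\lambda_i)Y_i(s)$ is analytic near $s_*$ and tends to zero uniformly there. Therefore
$$Y_i(s)=\frac{r_i}{s-\lambda_i}+o(1),\qquad 0\ne r_i\to0,\tag{8}$$
uniformly on a fixed neighborhood of $s_*$.

Substitute $s=\lambda_i+r_i\zeta$, so that $Y_i=1/\zeta+o(1)$. By (8), the points $\zeta_i$ corresponding to $s_i$ converge to $-M(s_*)$. The half-plane $\mathbb C_+$ becomes $\{\operatorname{Re}(u_i\zeta)>\alpha_i\}$, where $u_i:=r_i/|r_i|$ and $0<\alpha_i\le\operatorname{Re}(u_i\zeta_i)$. Along a subsequence, $u_i\to u$ and $\alpha_i\to\alpha$.

Passivity of $Y_i$ gives $\operatorname{Re}(1/\zeta)\ge0$ on the half-plane $\{\operatorname{Re}(u\zeta)>\alpha\}$. This forces $u=1$, and hence $0\le\alpha\le-\operatorname{Re}M(s_*)$. Since $\operatorname{Re}F(s_*)<0$, the point $\zeta_0:=-M(s_*)-F(s_*)$ satisfies $\operatorname{Re}\zeta_0>\alpha$. Near $\zeta_0$, the functions $1+(M+F_i)Y_i$ converge uniformly to $1-\zeta_0/\zeta$. By Hurwitz's theorem, they have zeros with $s\in\mathbb C_+$ for large $i$, a contradiction. ∎

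The critical order does not depend on the number of ports, the order of the subsystem, or the order of the controller.

### B. Stability Margins

For a stable $H$ and $Y\in\mathcal P$, define
$$\mu(H,Y):=\|Y(I+HY)^{-1}\|_\infty^{-1}$$
if the loop is stable, and $\mu(H,Y):=0$ otherwise. This is the stability radius for additive perturbations of $H$.

If the present margin is known to exceed $\mu_0$, the small-gain theorem permits any stable change with $\|M_{wv}-G_{wv}\|_\infty\le\mu_0$. The next theorem shows that a nontrivial change that leaves the port nonpassive always uses up some of the guaranteed margin.

**Theorem 4.** In the setting of this section, let $\mu_0>0$ and $0\le\mu_1\le\mu_0$. Suppose that, for all $Y\in\mathcal P$,
$$\mu(G_{wv},Y)>\mu_0\ \Longrightarrow\ \mu(M_{wv},Y)>\mu_1.$$
Then, for every $\omega_0$ and $\xi$ with $\operatorname{Re}m<0$,
$$|m-g|^2\le\mu_0^2-\mu_1^2.\tag{9}$$
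In particular, if $\mu_1=\mu_0$, then $K$ is a retrofit controller or $M_{wv}$ is passive.

*Proof:* Suppose (9) fails. By the parallelogram law, one of the points $-m\pm j\mu_1$ is at distance greater than $\mu_0$ from $-g$. If $\mu_1>0$, move it slightly toward $-m$. We obtain $Z_1\in\mathbb C_+$ with $|Z_1+g|>\mu_0$. It satisfies $0<|Z_1+m|<\mu_1$ if $\mu_1>0$, and $Z_1=-m$ if $\mu_1=0$.

Let $\mathcal U$ be the open set of pairs $(\omega,Y)$ such that $Y+Y^*\succ0$, the matrix $I+G_{wv}(j\omega)Y$ is invertible, and $\|Y(I+G_{wv}(j\omega)Y)^{-1}\|<1/\mu_0$.

Let $Z$ run along a vertical ray from $Z_1$ on which $|Z+g|$ increases. The matrices $\xi\xi^*/Z$, together with their limit $0$, form a compact path. By (7), its translate by $\eta I$ lies in $V(\omega_0)$ for small $\eta>0$. The constant environment $\eta I$ also has margin greater than $\mu_0$ for small $\eta$.

Let $Y^1:=\eta I+\xi\xi^*/Z_1$ be the other endpoint of the translated path. If $\mu_1>0$, then for small $\eta$ the matrix $Y^1(I+M_{wv}(j\omega_0)Y^1)^{-1}$ exists and has norm greater than $1/\mu_1$. If $\mu_1=0$, a change of $Z_1$ that vanishes with $\eta$ makes $q(j\omega_0,Y^1)=0$, while $q(j\omega_0,\eta I)\ne0$.

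Lemmas 1 and 2 now give $Y\in\mathcal P$ with $\mu(G_{wv},Y)>\mu_0$. If $\mu_1>0$, part (b) and the maximum principle give $\mu(M_{wv},Y)<\mu_1$. If $\mu_1=0$, part (c) gives $\mu(M_{wv},Y)=0$. Both contradict the hypothesis. The last claim follows from (9) and Lemma 5. ∎

## V. Nonlinear Subsystems and Controllers

One might try to escape the dichotomy with a nonlinear controller, for example one that preserves the port behavior for small signals and limits the gain for large ones. We show that this fails when the environment may also be nonlinear and time-varying.

Let $\mathsf G$ and $\mathsf M$ be the operators $v\mapsto w$ on $\mathcal L_{2e}[0,\infty)$ before and after the controller is installed. Write $\|\cdot\|_t$ and $\|\cdot\|_J$ for the $\mathcal L_2$ norms on $[0,t]$ and on an interval $J$. Let $S_\tau$ be the delay by $\tau$.

**Assumption 3.** Each $\mathsf H\in\{\mathsf G,\mathsf M\}$ is causal and time-invariant, maps $0$ to $0$, and is Lipschitz on $\mathcal L_2$. For all compactly supported $a,b\in\mathcal L_2$,
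$$\|\mathsf H(a+S_\tau b)-\mathsf Ha-S_\tau\mathsf Hb\|\to0\qquad(\tau\to\infty).\tag{10}$$

Condition (10) says that the system forgets its past after a long rest. It holds, for example, for stable linear systems and for systems with finite memory.

Let $\mathcal N$ be the set of causal operators $E$ that satisfy $\|Ew\|_t\le\rho\|w\|_t$ for all $w$ and $t$, with some $\rho<1$. The loop
$$v=Ew+e_1,\qquad w=\mathsf Hv+e_2$$
is called stable if there is $\gamma$ such that every solution satisfies $\|v\|_t\le\gamma(\|e_1\|_t+\|e_2\|_t)$ for all $t$.

**Theorem 5.** Let Assumption 3 hold. Every $E\in\mathcal N$ that forms a stable loop with $\mathsf G$ also forms a stable loop with $\mathsf M$ if and only if $\mathsf M=\mathsf G$ or $\mathsf M$ has $\mathcal L_2$ gain at most one.

*Proof:* Sufficiency is the small-gain theorem. For necessity, suppose neither alternative holds. By causality, there are compactly supported $a$ and $b$ with $\|\mathsf Ma\|>\|a\|$ and $\mathsf Mb\ne\mathsf Gb$.

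Let $c$ consist of $b$ followed by many copies of $a$, separated by long gaps. By (10), each copy adds approximately $\|\mathsf Ma\|^2-\|a\|^2$ to $\|\mathsf Mc\|^2-\|c\|^2$. By causality, $\mathsf Mc\ne\mathsf Gc$ if the first gap is long enough. We can thus choose $c$, an interval $[0,T]$ containing its support, and $\kappa>0$ such that
$$\|\mathsf Mc\|_T-2\kappa>\|c\|,\qquad\|\mathsf Mc-\mathsf Gc\|_T\ge4\kappa.\tag{11}$$

Using (10) and causality, choose inductively $0=\tau_0<\tau_1<\cdots$ with $\tau_{k+1}>\tau_k+T+1$, so that the pulse train $v^\star:=\sum_{k\ge0}S_{\tau_k}c$ satisfies
$$\|\mathsf Hv^\star-S_{\tau_k}\mathsf Hc\|_{J_k}\le\kappa,\qquad J_k:=[\tau_k,\tau_k+T],\tag{12}$$
for all $k$ and both $\mathsf H\in\{\mathsf G,\mathsf M\}$.

Say that $w$ *passes test $k$* if $\|w-S_{\tau_k}\mathsf Mc\|_{J_k}\le2\kappa$. For $k\ge1$, define $Ew:=S_{\tau_k}c$ on $J_k$ if $w$ passes tests $0,\dots,k-1$. Set $Ew:=0$ at all other times. This operator is causal, and both loops are uniquely solvable window by window.

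Each emitted pulse is preceded by its own window, on which $w$ has norm at least $\|\mathsf Mc\|_T-2\kappa$. By (11), $E\in\mathcal N$.

With $\mathsf M$ and the inputs $e_1=c$ and $e_2=0$, the solution is $v=v^\star$, because (12) shows that every test is passed. This signal has infinite energy, so the loop is unstable.

With $\mathsf G$, consider any solution and any time $t$. Let $\ell$ be a Lipschitz constant of $\mathsf G$, and put $e:=\ell\|e_1\|_t+\|e_2\|_t$. If no pulse has started by time $t$, then $v=e_1$ on $[0,t]$. Otherwise, let exactly $k\ge1$ pulses have started, so that tests $0,\dots,k-1$ were passed.

On $J_0$ we have $v=e_1$, and hence $\|c\|\le\|w\|_{J_0}\le e$. By (11) and (12), $w-\mathsf Gv^\star$ has norm at least $\kappa$ on each of $J_0,\dots,J_{k-1}$. Up to the end of $J_{k-1}$ we have $v=v^\star-c+e_1$. Therefore
$$\kappa\sqrt k\le\ell\|c\|+e\le(\ell+1)e.$$
It follows that $\|Ew\|_t\le\sqrt k\,\|c\|\le(\ell+1)\|c\|\,e/\kappa$. Thus the loop with $\mathsf G$ is stable. ∎

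## VI. Numerical Example

Consider the subsystem
$$\dot x_1=-x_1+v,\qquad\dot x_2=-x_2+x_1+u,\qquad w=x_2,\qquad y=x_1.$$
Here $G_{wv}=1/(s+1)^2$, and a stable controller gives $M_{wv}=(1+K)/(s+1)^2$. The only retrofit controller is $K=0$. A nonzero transfer function of relative degree at least two is not passive, so the only passivating controller is $K=-1$. By Theorem 3, exactly these two stable controllers, among those of all orders, are safe for $\mathcal P$.

Their midpoint $K=-1/2$ looks harmless. It halves both the gain and the shortage of passivity at every frequency, and it is stable with every constant $Y>0$. Now take
$$Y(s)=\frac{400(s+10)^2}{(s+1)(s+100)},\qquad\operatorname{Re}Y(j\omega)=400\,\frac{(100-\omega^2)^2+2020\omega^2}{(100-\omega^2)^2+10201\omega^2}>0.$$
For a constant $K\ge-1$, put $a:=400(1+K)$. The characteristic polynomial of the network is
$$s^4+103s^3+(303+a)s^2+(301+20a)s+100(1+a).$$
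By the Routh–Hurwitz criterion, it is stable if and only if
$$1660a^2-417757a+8242408>0.$$

| Controller | $a$ | Left-hand side | Network |
|---|---|---|---|
| $K=0$ (retrofit) | 400 | $106{,}739{,}608$ | stable |
| $K=-1/2$ | 200 | $-8{,}908{,}992$ | unstable |
| $K=-1$ (passivating) | 0 | $8{,}242{,}408$ | stable |

The mechanism here is classical conditional stability. Theorem 3 shows that a passive counterexample, with at most four states, exists for every stable subsystem and every locally stabilizing controller outside the two classes.

## VII. Conclusion

This study has characterized the linear controllers that preserve the stability of an operating network when the environment obeys an open convex frequency-wise prior. For unstructured environments, and for the connected networks of Theorem 2, they are exactly the retrofit controllers and the robust controllers. The invariance constraint of retrofit control therefore remains necessary under such priors whenever robust stabilization is unattainable.

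Further designs can become possible with information of another kind, such as real parametric models, a very low bound on the order, or a stability margin that may be spent. For the last of these, Theorem 4 gives only a necessary condition, and an exact characterization remains open.
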